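# A DESCENT LEMMA FOR LIPSCHITZ FUNCTIONS AND THE EXACT SCOPE OF CONVEX UPPER APPROXIMATION METHODS FOR GENERALIZED FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive upper approximation methods rely on approximating functions that are tangent to the original one, continuous in the point of contact and, in practice, convex. We determine when such functions exist. Every locally Lipschitz function on $\mathbb R^n$ is shown to have an explicit, parameter-free, continuous convex upper approximation whose subdifferential at the point of contact is exactly that of Clarke. As a consequence, a function has a continuous, convex and tangent upper approximation if and only if it is locally Lipschitz and Clarke regular. We also give a necessary and sufficient condition for generalized fractional programs with locally Lipschitz data over a compact convex set. When the iterates of the resulting method are bounded, their cluster points are Fritz John points in the sense of Clarke, and we bound the number of convex subproblems needed to reach an approximate one. If moreover the program is semialgebraic and the Mangasarian–Fromovitz condition holds at the cluster points, the values converge at the rate $o(1/k)$ and, with a proximal term, the whole sequence converges to a Karush–Kuhn–Tucker point. These convergence results need no smoothness, weak convexity or regularity.

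**Mathematics Subject Classification.** 90C32, 90C26, 49J52, 65K05.

**Keywords.** Fractional programming, majorization-minimization, descent lemma, Clarke regularity, semialgebraic optimization.

## 1. Introduction

We study generalized fractional programs (GFP), in which the largest of finitely many ratios is minimized under inequality constraints.

The classical algorithms for GFP solve a sequence of parametric problems [7, 11, 22], and this is realistic only when those problems are convex. For differences of convex functions, the difficulty can be avoided by partial linearization [4]. Boufi, Fadil and Roubi [5] brought these methods into one scheme, in which the parametric function is replaced by an upper approximation. They proved that cluster points are stationary when the data are directionally convex, provided that the approximation touches the parametric function, has the same directional derivatives at the point of contact, and is jointly continuous.

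Hypotheses of this kind underlie the theory of majorization-minimization in general, see *e.g.*, [8, 18, 20, 24]. The function itself always satisfies them, so the real requirement is that the approximation be also *convex*. The existence of such an approximation is assumed in these works, and is then checked for particular classes, such as functions with Lipschitz gradients or sums of a convex and a smooth concave function. The question of which problems can be treated is thus left open. In particular, one would like to know whether convex approximations exist for the directionally convex functions and the Clarke regular functions that [5] aims to cover.

We answer this question by extending the descent lemma. Let $\varphi$ be locally Lipschitz, and let $\partial_r\varphi(y)$ be the convex hull of its Clarke subgradients at the points within distance $r$ of $y$. We prove that

$$u_\varphi(x,y):=\varphi(y)+\sup_{v\in\mathbb R^n}\left\{\langle v,x-y\rangle-\int_0^\infty \operatorname{dist}\big(v,\partial_r\varphi(y)\big)\,dr\right\}\tag{1}$$

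is finite, jointly continuous, convex in $x$, and not smaller than $\varphi(x)$. Its subdifferential at $x=y$ is the Clarke subdifferential, and no continuous convex upper approximation has a smaller one. If $\nabla\varphi$ is Lipschitz, (1) is at least as tight as the usual quadratic bound, although no constant appears in it.

It follows that continuous, convex and tangent upper approximations exist exactly for the locally Lipschitz regular functions. Directional convexity is not enough, even for an everywhere differentiable semialgebraic function. For GFP over a compact convex set we obtain the corresponding exact criterion. We then analyze the method built on (1) for arbitrary locally Lipschitz data. In the semialgebraic case, with bounded iterates and a constraint qualification, we obtain the rate $o(1/k)$ and, after adding a proximal term, convergence of the whole sequence.

Several earlier ideas are close to ours. The convex model $\varphi(y)+\varphi^\circ(y;x-y)$ is classical, see [19], but it is discontinuous in $y$ and bounds $\varphi$ only up to a term $o(\|x-y\|)$. The continuous codifferentials of Demyanov and Rubinov [10], whose existence was characterized by Kuntz [15], restore continuity but keep such a remainder. They therefore do not guarantee that a minimizer of the model is feasible or decreases the objective. The link between regularity and upper semicontinuity of directional derivatives is due to Rockafellar [21]. The sets $\partial_r\varphi$ were introduced by Goldstein [12], together with a descent step for one radius. They are the basis of the complexity results in [13, 28] and of the choice of radius in [14]. To our knowledge, their integration over all radii into a convex upper bound is new.

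Concerning convergence of the iterates, Bolte and Pauwels [2] treat regular semialgebraic problems with strongly convex semialgebraic models that satisfy an additional subgradient estimate, which they verify for smooth data. Related analyses, under other hypotheses on the models or the data, are given in [17, 19, 27]. For general semialgebraic Lipschitz functions, convergence is known for the proximal point method [1], whose subproblems are nonconvex, and for the subgradient method with steps of order $1/k$ [16], which is not a descent method.

The remainder of the paper has six sections. Section 2 fixes the problem and the notation. The descent lemma is proved in Section 3. Section 4 contains the existence theorems and examples. We analyze the algorithm in Section 5 for Lipschitz data and in Section 6 for definable data. Section 7 concludes.

## 2. Preliminaries

We consider the problem

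$$\inf_{x\in C}\ \lambda(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)}\quad\text{s.t.}\quad h_j(x)\le0,\quad j\in J,\tag{P}$$

where $I$ and $J$ are disjoint finite sets, $C\subset\mathbb R^n$ is closed and convex, and $f_i,g_i,h_j:\mathbb R^n\to\mathbb R$ are locally Lipschitz. The feasible set $X$ is nonempty and each $g_i$ is positive on it. For $y\in X$ we put

$$\varphi_{\ell,y}:=f_\ell-\lambda(y)g_\ell\quad(\ell\in I),\qquad \varphi_{\ell,y}:=h_\ell\quad(\ell\in J),$$

$$\Phi(x,y):=\max_{\ell\in I\cup J}\varphi_{\ell,y}(x).\tag{2}$$

This is the parametric function of the method of centers [22], and $\Phi(y,y)=0$. An index $\ell$ is *active* at $y$ if $\varphi_{\ell,y}(y)=0$. For a function of two arguments such as $\Phi$, the symbol $\Phi'(y;d)$ denotes the directional derivative of $\Phi(\cdot,y)$ at $y$ in the direction $d$.

The scheme of [5] uses a function $\mathcal U$ such that, for all $(x,y)\in C\times X$,

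- (A1) $\mathcal U(y,y)=0$;
- (A2) $\mathcal U(x,y)\ge\Phi(x,y)$;
- (A3) $\mathcal U'(y;x-y)$ and $\Phi'(y;x-y)$ exist and are equal.

Its convergence theorem also requires $\mathcal U$ to be continuous.

We recall some facts from [6]. For a locally Lipschitz $\varphi$, the Clarke derivative

$$\varphi^\circ(y;d):=\limsup_{z\to y,\ t\downarrow0}\frac{\varphi(z+td)-\varphi(z)}{t}$$

is upper semicontinuous in $(y,d)$. It is the support function of the nonempty compact convex set $\partial\varphi(y)$. The mapping $\partial\varphi$ is locally bounded and has a closed graph, and $\partial(\varphi+\mu\psi)\subset\partial\varphi+\mu\,\partial\psi$ for every real $\mu$. The function $\varphi$ is *regular* at $y$ if $\varphi'(y;\cdot)$ exists and equals $\varphi^\circ(y;\cdot)$. It is *directionally convex* at $y$ if $\varphi'(y;\cdot)$ exists and is convex.

For $r\ge0$ we set

$$\partial_r\varphi(y):=\operatorname{conv}\bigcup_{\|z-y\|\le r}\partial\varphi(z),\qquad \varphi^\circ_r(y;d):=\max_{v\in\partial_r\varphi(y)}\langle v,d\rangle .$$

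These sets are compact and increase with $r$. By upper semicontinuity, $\varphi_r^\circ(y;d)\downarrow\varphi^\circ(y;d)$ as $r\downarrow0$. As for any compact convex set,

$$\operatorname{dist}\big(v,\partial_r\varphi(y)\big)=\max_{\|e\|\le1}\big\{\langle v,e\rangle-\varphi_r^\circ(y;e)\big\}.\tag{3}$$

Let $\Sigma$ be the unit simplex of $\mathbb R^{I\cup J}$. We call $y\in X$ a *Fritz John point* if there are $\alpha\in\Sigma$ and $v_\ell\in\partial\varphi_{\ell,y}(y)$ such that

$$\sum_\ell\alpha_\ell\langle v_\ell,x-y\rangle\ge0\quad\text{for all }x\in C,\qquad \alpha_\ell\,\varphi_{\ell,y}(y)=0\quad\text{for all }\ell.\tag{4}$$

It is a *Karush–Kuhn–Tucker (KKT) point* if one can take $\sum_{i\in I}\alpha_i>0$. When the active functions are regular at $y$, (4) implies the conditions of Theorem 1 of [5], which are written with directional derivatives. A Fritz John point $y$ is a KKT point whenever it satisfies the Mangasarian–Fromovitz condition:

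- (MF) there is $\tilde x\in C$ such that $h_j^\circ(y;\tilde x-y)<0$ for all $j\in J$ with $h_j(y)=0$.

## 3. A descent lemma for Lipschitz functions

Our first theorem gives the properties of (1) at a fixed point of contact.

**Theorem 1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $y\in\mathbb R^n$. Then $u_\varphi(\cdot,y)$ is finite and convex, and*

$$\varphi(x)\le u_\varphi(x,y)\quad\text{for all }x\in\mathbb R^n.$$

*Moreover, for all $d\in\mathbb R^n$,*

$$\varphi^\circ(y;d)\le u_\varphi(y+d,y)-\varphi(y)\le\int_0^1\varphi^\circ_{t\|d\|}(y;d)\,dt\le\varphi^\circ_{\|d\|}(y;d).\tag{5}$$

*In particular, $u_\varphi(y,y)=\varphi(y)$ and $u_\varphi'(y;d)=\varphi^\circ(y;d)$.*

*Proof.* Write $G_r=\partial_r\varphi(y)$, $\sigma_r=\varphi_r^\circ(y;\cdot)$ and

$$D(v):=\int_0^\infty\operatorname{dist}(v,G_r)\,dr\in[0,+\infty].$$

Then $u_\varphi(y+d,y)-\varphi(y)$ is the conjugate $D^*(d)$, which is convex.

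Since $D\ge0$ and $D$ vanishes on $G_0$, we have $D^*(0)=0$ and $D^*\ge\sigma_0$. For $d\ne0$, formula (3) with $e=d/\|d\|$ gives, for every $v$,

$$D(v)\ge\int_0^{\|d\|}\big(\langle v,e\rangle-\sigma_r(e)\big)\,dr=\langle v,d\rangle-\int_0^1\sigma_{t\|d\|}(d)\,dt .$$

This proves (5), and hence finiteness. Replacing $d$ by $sd$ in (5), dividing by $s$ and letting $s\downarrow0$ gives the directional derivative.

It remains to prove that $u_\varphi(\cdot,y)$ lies above $\varphi$. Let $\mathcal E$ be the convex set of step functions $e:[0,\infty)\to\mathbb R^n$ with bounded support and $\|e(r)\|\le1$. For $e\in\mathcal E$, the polygonal path $z(r)=y+\int_0^re$ satisfies $\|z(r)-y\|\le r$. The function $\varphi\circ z$ is Lipschitz, and for almost every $r$ its derivative is at most $\varphi^\circ(z(r);e(r))\le\sigma_r(e(r))$. Therefore

$$\varphi\Big(y+\int_0^\infty e\Big)-\varphi(y)\le\int_0^\infty\sigma_r(e(r))\,dr.\tag{6}$$

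Let $P(d)$ be the infimum of the right-hand side over the $e\in\mathcal E$ with $\int_0^\infty e=d$. Such $e$ exist, so that

$$\varphi(y+d)-\varphi(y)\le P(d)<+\infty .$$

The right-hand side of (6) is convex in $e$, because $\sigma_r$ depends on the time $r$ and not on the position $z(r)$. Hence $P$ is a finite convex function, and $P=P^{**}$. Its conjugate is

$$P^*(v)=\sup_{e\in\mathcal E}\int_0^\infty\big(\langle v,e(r)\rangle-\sigma_r(e(r))\big)\,dr .$$

Fix $\tau>0$ and an integer $N$. For $s=1,\dots,N$, let $e$ be equal on $[(s-1)\tau,s\tau)$ to a vector attaining the maximum in (3) for the radius $s\tau$, and let $e=0$ afterwards. Since $\sigma_r\le\sigma_{s\tau}$ on this interval,

$$P^*(v)\ge\tau\sum_{s=1}^N\operatorname{dist}(v,G_{s\tau})\ge\int_\tau^{(N+1)\tau}\operatorname{dist}(v,G_r)\,dr .$$

Letting $N\to\infty$ and then $\tau\downarrow0$, we get $P^*\ge D$. Thus $\varphi(y+d)-\varphi(y)\le P(d)=P^{**}(d)\le D^*(d)$. □

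**Remark 1.** Suppose that $\varphi$ is continuously differentiable and that $\|\nabla\varphi(z)-\nabla\varphi(y)\|\le\omega(\|z-y\|)$ for all $z$, with $\omega$ nondecreasing. Then (5) gives

$$u_\varphi(x,y)\le\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\int_0^{\|x-y\|}\omega(r)\,dr.$$

With $\omega(r)=Lr$, Theorem 1 thus contains the classical descent lemma with its exact constant $L/2$. It contains the Hölder versions in the same way.

The sets $\partial_r\varphi(y)$ may jump as $y$ varies, but the integration in $r$ removes these jumps. We prove this in the presence of a parameter, as (P) requires.

**Proposition 1.** *If $f$ and $g$ are locally Lipschitz, then $(x,y,\mu)\mapsto u_{f-\mu g}(x,y)$ is continuous on $\mathbb R^n\times\mathbb R^n\times\mathbb R$.*

*Proof.* Let $(d,y,\mu)$ range over a bounded set on which $\|d\|\le R$. Write $G_r(y,\mu)=\partial_r(f-\mu g)(y)$, and let $\Lambda$ bound the norms of the elements of all the sets $G_{R+1}(y,\mu)$. For $R+1\le T\le\infty$, put

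$$D_T(v,y,\mu):=\int_0^T\operatorname{dist}\big(v,G_r(y,\mu)\big)\,dr,\qquad w_T(d,y,\mu):=\sup_v\{\langle v,d\rangle-D_T(v,y,\mu)\}.$$

We must show that $w_\infty$ is continuous.

A vector $v\in G_0(y,\mu)$ gives a value at least $-R\Lambda$ in this supremum, so only the vectors with such a value matter. Since $D_T\ge(R+1)(\|v\|-\Lambda)$, they satisfy

$$\|v\|\le V:=(2R+1)\Lambda\qquad\text{and}\qquad D_T(v,y,\mu)\le R(V+\Lambda).$$

Let $T$ be finite and $\|v\|\le V$. The inclusion $G_r(y',\mu)\subset G_{r+\|y-y'\|}(y,\mu)$ yields

$$D_T(v,y,\mu)\le D_T(v,y',\mu)+(V+\Lambda)\|y-y'\| .$$

For $r\le T$, the sum rule shows that the Hausdorff distance between $G_r(y,\mu)$ and $G_r(y,\mu')$ is at most a constant times $|\mu-\mu'|$. Hence $D_T$ is Lipschitz in $(y,\mu)$, uniformly in $\|v\|\le V$, and $w_T$ is continuous.

Now take one of the vectors $v$ that matter for $w_T$, and let $v'$ be its projection onto $G_T(y,\mu)$. The projection is nonexpansive and fixes $G_r(y,\mu)$ for $r\le T$. Also, $v'\in G_r(y,\mu)$ for $r\ge T$. Therefore $D_\infty(v',y,\mu)\le D_T(v,y,\mu)$. Moreover $T\|v-v'\|\le D_T(v,y,\mu)$. It follows that

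$$0\le w_T-w_\infty\le R^2(V+\Lambda)/T .$$

Thus $w_\infty$ is a uniform limit of continuous functions on the bounded set considered. □

## 4. Existence of convex upper bounding functions

### 4.1. The case of a single function

A *convex upper approximation* of $\varphi:\mathbb R^n\to\mathbb R$ is a function $u:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for every $y$, the function $u(\cdot,y)$ is convex, lies above $\varphi$ and equals $\varphi$ at $y$. It is *tangent* if $\varphi'(y;d)$ exists and equals $u'(y;d)$ for all $y$ and $d$. The next theorem describes the functions that have such approximations.

**Theorem 2.** *Let $\varphi:\mathbb R^n\to\mathbb R$.*

1. *The function $\varphi$ has a continuous convex upper approximation if and only if it is locally Lipschitz. Every such approximation $u$ satisfies $u'(y;d)\ge\varphi^\circ(y;d)$ for all $y$ and $d$, and $u_\varphi$ achieves equality.*
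2. *The function $\varphi$ has a continuous and tangent convex upper approximation if and only if it is locally Lipschitz and regular at every point.*
3. *If $\varphi$ is locally Lipschitz, it has a tangent convex upper approximation, possibly discontinuous, if and only if it is directionally convex at every point.*

*Proof.* (1) Theorem 1 and Proposition 1 give the sufficiency and the equality. Conversely, let $u$ be a continuous convex upper approximation. For $0<t\le s$, convexity gives

$$\frac{\varphi(z+td)-\varphi(z)}t\le\frac{u(z+td,z)-u(z,z)}t\le\frac{u(z+sd,z)-u(z,z)}s .$$

For $s=1$, the right-hand side is bounded when $\|d\|=1$ and $z$ stays in a ball of diameter one. So $\varphi$ is Lipschitz on that ball. Letting $z\to y$ and $t\downarrow0$, and then $s\downarrow0$, we obtain $\varphi^\circ(y;d)\le u'(y;d)$.

(2) If $u$ is also tangent, Item 1 gives $\varphi^\circ\le u'=\varphi'\le\varphi^\circ$. Conversely, if $\varphi$ is locally Lipschitz and regular, then $u_\varphi$ is tangent.

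(3) Necessity is clear, since $u'(y;\cdot)$ is convex. For sufficiency, fix $y$ and put

$$\omega(r):=\sup_{0<\|d\|\le r}\frac{|\varphi(y+d)-\varphi(y)-\varphi'(y;d)|}{\|d\|}.$$

This function is finite and nondecreasing. It tends to $0$ with $r$, because the difference quotients are equi-Lipschitz in the direction and so converge uniformly on the unit sphere. Then

$$u(y+d,y):=\varphi(y)+\varphi'(y;d)+\int_0^{2\|d\|}\omega(r)\,dr$$

has the required properties. □

The following two examples place the class in Item 2 strictly between the functions for which convex approximations are given in [5] and the directionally convex ones.

**Example 1.** This is a variant of an example of Spingarn [25]. On $\mathbb R^2$, let

$$\varphi(s,t):=\begin{cases}|t|-s^2&\text{if }|t|\ge s^2,\\ (s^4-t^2)/(2s^2)&\text{if }|t|<s^2.\end{cases}$$

Away from the origin, $\varphi$ is locally a maximum of at most two smooth functions, and $|\partial\varphi/\partial s|\le2|s|$, $|\partial\varphi/\partial t|\le1$ where these derivatives exist. At the origin, $\varphi'(0;d)=|d_2|=\varphi^\circ(0;d)$. So $\varphi$ is regular and Item 2 applies.

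However, $\varphi(s,\pm s^2)=0$ and $\varphi(s,0)=s^2/2$. For a finite maximum of sums of a convex and a continuously differentiable function, the value at the midpoint of this segment could exceed the mean of the end values only by $o(s^2)$. Hence $\varphi$ is not of that form. In particular it is not weakly convex.

**Example 2.** Let $\varphi(s,t):=s^4t/(s^4+t^2)$, with $\varphi(0,0)=0$. We have $|\varphi|\le s^2/2$, $|\partial\varphi/\partial s|\le4|s|$ and $|\partial\varphi/\partial t|\le1$. So $\varphi$ is locally Lipschitz and everywhere differentiable, hence directionally convex. But $\nabla\varphi(0,0)=0$, while $\nabla\varphi(s,0)=(0,1)$ for $s\neq0$. Thus $\varphi$ is not regular at the origin, and none of its tangent convex upper approximations is continuous.

### 4.2. The case of GFP

For $\rho\ge0$, $x\in\mathbb R^n$ and $y\in X$, we define

$$\mathcal U_\rho(x,y):=\max_{\ell\in I\cup J}u_{\varphi_{\ell,y}}(x,y)+\frac\rho2\|x-y\|^2,\tag{7}$$

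$$\mathcal G(x,y):=\max_{\ell\in I\cup J}\ \max\big\{\varphi_{\ell,y}(y)+\langle v,x-y\rangle\ \big|\ v\in\partial_{\|x-y\|}\varphi_{\ell,y}(y)\big\}.\tag{8}$$

The function $\mathcal G$ need not be convex in $x$. We use it only to measure the tightness of an approximation $\mathcal U$ at a point $y$, through the following condition with a constant $b\ge0$:

- (A4) $\mathcal U(x,y)\le\mathcal G(x,y)+\frac b2\|x-y\|^2$ for all $x\in C$.

**Theorem 3.** *The function $\mathcal U_\rho$ is continuous on $\mathbb R^n\times X$ and convex in $x$, strongly with modulus $\rho$ if $\rho>0$. It satisfies (A1), (A2), and (A4) with $b=\rho$. It satisfies (A3) at every $y\in X$ at which the active functions $\varphi_{\ell,y}$ are regular.*

*Proof.* Continuity follows from Proposition 1 and the continuity of $\lambda$ on $X$. Convexity, (A1), (A2) and (A4) follow from Theorem 1. By the rule for differentiating a finite maximum, $\mathcal U_\rho'(y;d)$ is the largest of the numbers $\varphi_{\ell,y}^\circ(y;d)$ with $\ell$ active. When these functions are regular at $y$, the same rule shows that this is $\Phi'(y;d)$. □

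So the scheme of [5] can be run with convex subproblems whenever the functions $\varphi_{\ell,y}$ are regular. Regularity of each of them is not necessary, since an irregular function may be hidden in the maximum. The exact condition is as follows.

**Theorem 4.** *Assume that $C$ is compact. There exists a continuous function $\mathcal U$ on $C\times X$, convex in its first argument and satisfying (A1)–(A3), if and only if the following two conditions hold at every $y\in X$:*

1. *$\Phi'(y;x-y)$ exists for all $x\in C$ and is a convex function of $x$;*
2. *for all $x\in C$,*

$$\limsup_{z\to y,\ z\in X,\ t\downarrow0}\frac{\Phi(z+t(x-y),z)}{t}\le\Phi'(y;x-y).\tag{9}$$

*Proof.* Let $\Lambda$ be a common Lipschitz constant of the functions $\Phi(\cdot,y)$, $y\in X$, on the set of points within distance one of $C$.

Suppose that $\mathcal U$ exists. Item 1 follows from (A3) and convexity. Fix $s\in(0,1]$ and put $x_s=y+s(x-y)$. For small $t$, the point $z+\frac ts(x_s-z)$ lies in $C$, at distance $\frac ts\|z-y\|$ from $z+t(x-y)$. By (A2), convexity and (A1),

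$$\frac{\Phi(z+t(x-y),z)}t\le\frac{\mathcal U(x_s,z)+\Lambda\|z-y\|}{s}.$$

The upper limit in (9) is therefore at most $\mathcal U(x_s,y)/s$. This tends to $\Phi'(y;x-y)$ as $s\downarrow0$.

Conversely, assume Items 1 and 2. On the cone $T_y=\mathbb R_+(C-y)$, the function $\Phi'(y;\cdot)$ is sublinear and $\Lambda$-Lipschitz. It extends to $\mathbb R^n$ with these two properties by

$$p_y(d):=\inf_{e\in T_y}\{\Phi'(y;e)+\Lambda\|d-e\|\}.$$

For every $d\in\mathbb R^n$ we have, with $z$ ranging over $X$,

$$\limsup_{z\to y,\ t\downarrow0}\frac{\Phi(z+td,z)}t\le p_y(d),\qquad\limsup_{z\to y}p_z(d)\le p_y(d).\tag{10}$$

Indeed, (9) holds for every direction $e=s(x-y)\in T_y$ by homogeneity, and the Lipschitz property then gives the first inequality. The vectors $e_z=s(x-z)\in T_z$ tend to $e$, and (9) gives $\limsup_{z\to y}\Phi'(z;e_z)\le\Phi'(y;e)$. This yields the second inequality.

The quotients in (10) are equi-Lipschitz in $d$, so the first inequality holds uniformly on the unit sphere. Hence, for each integer $\nu\ge1$ and each $y\in X$, there is $r\in(0,1/\nu]$ such that

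$$\Phi(z+d,z)\le p_y(d)+\|d\|/\nu\qquad\text{if }z\in X,\ \|z-y\|<r,\ \|d\|\le r .$$

Cover the compact set $X$ by finitely many of these open balls, with centers $y_s$, and take a subordinate continuous partition of unity $\{\psi_s\}$. The function

$$q_\nu(d,z):=\sum_s\psi_s(z)\,p_{y_s}(d)+\|d\|/\nu$$

is continuous, and sublinear in $d$. There are positive numbers $t_\nu$, decreasing to $0$, such that

$$\Phi(z+d,z)\le q_\nu(d,z)\qquad\text{if }z\in X,\ z+d\in C,\ \|d\|\le t_\nu.\tag{11}$$

This remains true for $\nu=0$ with $q_0(d,z):=\Lambda\|d\|$ and $t_0:=\infty$. The centers that contribute to $q_\nu(\cdot,z)$ are within $1/\nu$ of $z$. So (10) gives

$$\limsup_{\nu\to\infty,\ d'\to d,\ z\to y}q_\nu(d',z)\le p_y(d).\tag{12}$$

We now define

$$\mathcal U(x,y):=\|x-y\|^2+\sup_{\nu\ge0}\big\{q_\nu(x-y,y)-t_{\nu+1}^2\big\}.$$

This function is finite, convex in $x$ and lower semicontinuous, and it satisfies (A1). For $x\ne y$, choosing $\nu$ with $t_{\nu+1}<\|x-y\|\le t_\nu$ in (11) gives (A2).

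Let $x\in C$ and $d=x-y$. By (11), $q_\nu(d,y)\ge\Phi'(y;d)=p_y(d)$ for every $\nu$, so $\mathcal U(x,y)\ge\|d\|^2+p_y(d)$. Together with (12) and the continuity of each $q_\nu$, this shows that $\mathcal U$ is upper semicontinuous at $(x,y)$. Finally,

$$\frac{\mathcal U(y+td,y)}t=t\|d\|^2+\sup_{\nu\ge0}\big\{q_\nu(d,y)-t_{\nu+1}^2/t\big\}.$$

Each term of the supremum tends to $-\infty$ as $t\downarrow0$. Hence (12) gives $\mathcal U'(y;d)\le p_y(d)=\Phi'(y;d)$, and (A2) gives the reverse inequality. □

The convergence results below use only (A1), (A2) and (A4). They therefore apply also to the following simpler approximations.

**Example 3.** Assume that the data have $L$-Lipschitz gradients. The quadratic approximation of Example 6 of [5] satisfies (A4) with $b=L(1+|\lambda(y)|)$. By Remark 1, it lies above $\mathcal U_0$.

**Example 4.** Let $\mathbb R^n$ be covered by sets $S_1,\dots,S_N$, each equal to the closure of its interior. Assume that $\varphi=\psi_s$ on $S_s$, where $\nabla\psi_s$ is $L$-Lipschitz on $\mathbb R^n$. Then $\varphi$ is locally Lipschitz and $\partial\varphi(z)=\operatorname{conv}\{\nabla\psi_s(z)\mid z\in S_s\}$, see [23].

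Given $y$, number the sets so that the distances $r_s=\operatorname{dist}(y,S_s)$ are nondecreasing, and put $r_{N+1}=\infty$. Let $\tilde u(x,y)$ be the optimal value of the second-order cone program

$$\begin{aligned}\min_{d_1,\dots,d_N}\ &\varphi(y)+\sum_{s=1}^N\Big(\max_{s'\le s}\langle\nabla\psi_{s'}(y),d_s\rangle+Lr_s\|d_s\|+\tfrac L2\|d_s\|^2\Big)\\ \text{s.t. }\ &\sum_sd_s=x-y,\qquad\|d_s\|\le r_{s+1}-r_s\quad(s=1,\dots,N).\end{aligned}$$

The function $\tilde u(\cdot,y)$ is convex. Applying (6) with $e=d_s/\|d_s\|$ on $[r_s,r_s+\|d_s\|)$, and $e=0$ elsewhere, shows that $\tilde u(x,y)\ge\varphi(x)$. Taking for the $d_s$ consecutive pieces of the segment $[y,x]$ gives

$$\tilde u(x,y)\le\varphi(y)+\varphi^\circ_{\|x-y\|}(y;x-y)+L\|x-y\|^2 .$$

If all the $\varphi_{\ell,y}$ are of this type, using $\tilde u$ in (7) preserves (A1) and (A2), and (A4) holds with $b=\rho+2L$.

## 5. Successive convex upper approximation algorithm for GFP

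We now study the iteration of [5] with these approximations.

**Algorithm 1.** Successive convex upper approximation.

0. Take $x^0\in X$ and set $k=0$.
1. Compute a minimizer $x^{k+1}$ of $\mathcal U(\cdot,x^k)$ over $C$, and put $\theta_k=-\mathcal U(x^{k+1},x^k)$.
2. Stop at $x^k$ if $\theta_k=0$. Otherwise increase $k$ by one and go to Step 1.

**Assumption 1.** *The function $\mathcal U$ satisfies (A1), (A2) and (A4) at all the iterates, with one constant $b$. The iterates exist and are bounded.*

This assumption holds for $\mathcal U=\mathcal U_\rho$, with any $\rho\ge0$, when the level set $\{x\in X\mid\lambda(x)\le\lambda(x^0)\}$ is bounded. Indeed, by (A2) and induction, this set contains $\{x\in C\mid\mathcal U_\rho(x,x^k)\le0\}$ for every $k$.

We write $\lambda_k=\lambda(x^k)$, $\hat\lambda=\inf_k\lambda_k$ and $\Delta=\sup_{k,i}g_i(x^k)$. By (A1), $\theta_k\ge0$, and by (A2), $\Phi(x^{k+1},x^k)\le-\theta_k$. Thus $x^{k+1}\in X$ and

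$$\lambda_k-\lambda_{k+1}\ge\theta_k/\Delta,\qquad\sum_k\theta_k\le\Delta(\lambda_0-\hat\lambda)<\infty.\tag{13}$$

For $\delta,\varepsilon>0$, we call $y\in X$ a *$(\delta,\varepsilon)$-Fritz John point* if there are $\alpha\in\Sigma$ and $v_\ell\in\partial_\delta\varphi_{\ell,y}(y)$ such that

$$\sum_\ell\alpha_\ell\big[\varphi_{\ell,y}(y)+\langle v_\ell,x-y\rangle\big]\ge-\delta\varepsilon\quad\text{for all }x\in C\text{ with }\|x-y\|\le\delta.\tag{14}$$

For $C=\mathbb R^n$, this implies $\|\sum_\ell\alpha_\ell v_\ell\|\le\varepsilon$ and $\sum_\ell\alpha_\ell|\varphi_{\ell,y}(y)|\le\delta\varepsilon$, which are conditions of the type used in [13]. For $\mathcal U_0$, the bound in the next theorem has the order of that of Goldstein's method, but one sequence achieves it for all radii.

**Theorem 5.** *Let Assumption 1 hold.*

1. *For all $\delta,\varepsilon>0$, the number of indices $k$ for which $x^k$ is not a $(\delta,\varepsilon)$-Fritz John point is at most*
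$$2\Delta(\lambda_0-\hat\lambda)\max\Big\{\frac1{\delta\varepsilon},\frac b{\varepsilon^2}\Big\}.$$
2. *If the algorithm stops, it stops at a Fritz John point. Otherwise every cluster point of $\{x^k\}$ is a Fritz John point.*

*Proof.* (1) Suppose that $y=x^k$ is not a $(\delta,\varepsilon)$-Fritz John point. Let $Z$ be the convex hull of the union of the sets $\{\varphi_{\ell,y}(y)\}\times\partial_\delta\varphi_{\ell,y}(y)$, which is compact. By the minimax theorem there is $x\in C$, with $\|x-y\|\le\delta$, such that

$$c+\langle v,x-y\rangle\le-\delta\varepsilon\quad\text{for all }(c,v)\in Z.$$

Since $c\le0$ on $Z$, we get $\mathcal G(y+t(x-y),y)\le-t\delta\varepsilon$ for $t\in[0,1]$. By (A4), $\theta_k\ge t\delta\varepsilon-\frac b2t^2\delta^2$. The choice $t=\min\{1,\varepsilon/(b\delta)\}$, with $t=1$ if $b=0$, gives

$$2\theta_k\max\Big\{\frac1{\delta\varepsilon},\frac b{\varepsilon^2}\Big\}\ge1.\tag{15}$$

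We conclude with (13).

(2) Suppose that the sequence is infinite. Since $\theta_k\to0$, there are $\delta_k\to0$ with $\delta_k^2>2\max\{1,b\}\theta_k$. By (15), $x^k$ satisfies (14) with $\delta=\varepsilon=\delta_k$, for some $\alpha^k$ and $v_\ell^k$.

Fix $x\in C$ and let $R$ bound all the numbers $\|x-x^k\|$ and $\delta_k$. Using (14) at the points $x^k$ and $x^k+\frac{\delta_k}R(x-x^k)$, we obtain

$$-\delta_k^2\le\sum_\ell\alpha_\ell^k\varphi_{\ell,x^k}(x^k)\le0,\qquad\sum_\ell\alpha_\ell^k\langle v_\ell^k,x-x^k\rangle\ge-R\delta_k .$$

Given a cluster point $\hat x$, take a subsequence along which $(x^k,\alpha^k,v^k)$ tends to some $(\hat x,\alpha,v)$. The sum rule and the upper semicontinuity of the Clarke derivative give $v_\ell\in\partial\varphi_{\ell,\hat x}(\hat x)$. Passing to the limit yields (4).

If $\theta_k=0$, the same argument applies to the constant sequence equal to $x^k$. □

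## 6. Semialgebraic and definable GFP

We say that (P) is *definable* if the restrictions of the data to every cube $[-R,R]^n$, and the intersections of $C$ with these cubes, are definable in one o-minimal structure on the real field [26]. All our arguments take place in a bounded set. Problems with semialgebraic or real-analytic data, and a semialgebraic set $C$, are definable in a structure that is *polynomially bounded*.

We use the following facts. The first three are in [26].

- (D1) Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- (D2) A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function $\psi:(0,t_0)\to\mathbb R$ is of class $C^2$ for small $t$, and has a limit in $[-\infty,+\infty]$ as $t\downarrow0$.
- (D3) If the structure is polynomially bounded and this limit is $0$, there is $\eta\in(0,1)$ such that $|\psi(t)|\le t^\eta$ for small $t$.
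- (D4) If $\varphi$ is definable and locally Lipschitz and $z$ is a $C^1$ curve, then for almost every $t$ we have $(\varphi\circ z)'(t)=\langle v,z'(t)\rangle$ for all $v\in\partial\varphi(z(t))$. This is Theorem 5.8 of [9], which rests on [3].

By (D1), the Clarke subdifferentials and the function $\mathcal G$ are definable on bounded sets. We do not need $\mathcal U$ to be definable.

### 6.1. Accuracy along definable curves

The usual convergence proofs rely on an approximation error of order $\|x-y\|^2$, which is not available for Lipschitz data. The next lemma takes its place.

**Lemma 1.** *Let $\varphi$ be definable and locally Lipschitz, and let $y(t)$, $0<t<t_0$, be a bounded definable curve. Let $\delta(t)\ge0$ be definable with $\delta(t)=o(t)$ as $t\downarrow0$. Fix $M>0$ and put $p(t)=y(t-Mt^2)$. Then $\|p(t)-y(t)\|=o(t)$ and*

$$\max_{v\in\partial_{\delta(t)}\varphi(y(t))}\big|\varphi(p(t))-\varphi(y(t))-\langle v,p(t)-y(t)\rangle\big|=o(t^2).\tag{16}$$

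*Proof.* We begin with two observations on a definable real function $\psi$.

Suppose that $\psi$ is bounded. The limit of $t\psi'(t)$ exists by (D2), and it is $0$ because $1/t$ is not integrable at $0$. Applying this to $t\psi'(t)$ gives $t^2\psi''(t)\to0$. By Taylor's formula,

$$\psi(t-Mt^2)-\psi(t)=-Mt^2\psi'(t)+o(t^2)=o(t).\tag{17}$$

Suppose next that $\psi(t)=o(t)$. The limit of $\psi'(t)$ exists by (D2), and it is $0$ by l'Hôpital's rule.

Applying (17) to the coordinates of $y$ gives $\|p-y\|=o(t)$. The expression maximized in (16) is convex in $v$. So the maximum is attained at some $v(t)\in\partial\varphi(z(t))$ with $\|z(t)-y(t)\|\le\delta(t)$. By (D1) we may take $z$ and $v$ definable, and $v$ is bounded. By (17), applied to $y$ and to $\varphi\circ y$, the maximum equals

$$Mt^2\,\big|(\varphi\circ y)'(t)-\langle v(t),y'(t)\rangle\big|+o(t^2).$$

By (D4), $(\varphi\circ z)'=\langle v,z'\rangle$ almost everywhere, and hence for all small $t$ by (D2). Therefore

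$$(\varphi\circ y)'-\langle v,y'\rangle=(\varphi\circ y-\varphi\circ z)'+\langle v,(z-y)'\rangle .$$

Both $z-y$ and $\varphi\circ y-\varphi\circ z$ are $o(t)$, so their derivatives tend to $0$. This proves (16). □

We deduce a Łojasiewicz-type inequality for the decrease predicted by $\mathcal G$. For $y\in X$, let

$$W(y):=-\inf\Big\{\mathcal G(x,y)+\tfrac b2\|x-y\|^2\ \Big|\ x\in C,\ \|x-y\|\le1\Big\}.$$

Condition (A4) gives $\theta_k\ge W(x^k)$.

**Proposition 2.** *Assume that (P) is definable. Let $K\subset X$ be a compact definable set at every point of which (MF) holds, and let $\hat\lambda\in\mathbb R$. Put*

$$m(t):=\inf\{W(y)\mid y\in K,\ \lambda(y)=\hat\lambda+t\},$$

*with $\inf\emptyset=+\infty$. Then $m(t)/t^2\to+\infty$ as $t\downarrow0$.*

*Proof.* Suppose not. Then, for some $A>0$, the definable set $\{t>0\mid m(t)<At^2\}$ accumulates at $0$, and so contains an interval $(0,t_0)$. By (D1) there is a definable curve $y(t)\in K$ with

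$$\lambda(y(t))=\hat\lambda+t,\qquad W(y(t))<At^2.\tag{18}$$

By (D2) it converges to some $\bar y\in K$. Using (MF), choose $\tilde x\in C$ and $\kappa>0$ such that $h_j^\circ(\bar y;\tilde x-\bar y)<-\kappa$ whenever $h_j(\bar y)=0$.

Let $\underline g>0$ be a lower bound of the $g_i$ on $K$. Let $B$ bound $|\langle v,\tilde x-p\rangle|$ over all $y,p\in K$, all $\ell$ and all $v\in\partial_1\varphi_{\ell,y}(y)$. Choose $N>0$, and then $M>0$, such that

$$\kappa N>A,\qquad\underline g\,M-BN>A .$$

For small $t$, define

$$p(t)=y(t-Mt^2)\in K,\qquad x(t)=p(t)+Nt^2\big(\tilde x-p(t)\big)\in C .$$

The function $\delta(t)=\|x(t)-y(t)\|$ is definable, and it is $o(t)$ by the first assertion of Lemma 1. From now on we omit the argument $t$.

We apply (16) to each of $f_i$, $g_i$ and $h_j$. Since $\partial_\delta\varphi_{i,y}(y)\subset\partial_\delta f_i(y)-\lambda(y)\partial_\delta g_i(y)$ and $\lambda(y)$ is bounded, we obtain, uniformly in $\ell$ and in $v\in\partial_\delta\varphi_{\ell,y}(y)$,

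$$\varphi_{\ell,y}(y)+\langle v,x-y\rangle=\varphi_{\ell,y}(p)+Nt^2\langle v,\tilde x-p\rangle+o(t^2).\tag{19}$$

We bound the right-hand side in three cases.

- If $\ell\in I$, then $\varphi_{\ell,y}(p)\le g_\ell(p)\big(\lambda(p)-\lambda(y)\big)\le-\underline g\,Mt^2$. So (19) is at most $-(\underline g\,M-BN)t^2+o(t^2)$.
- If $\ell\in J$ and $h_\ell(\bar y)=0$, then $h_\ell(p)\le0$. By upper semicontinuity of $h_\ell^\circ$, we have $\langle v,\tilde x-p\rangle\le-\kappa$ for small $t$. So (19) is at most $-\kappa Nt^2+o(t^2)$.
- If $\ell\in J$ and $h_\ell(\bar y)<0$, then (19) tends to the negative number $h_\ell(\bar y)$.

Since $\frac b2\delta^2=o(t^2)$, it follows that $\mathcal G(x,y)+\frac b2\|x-y\|^2<-At^2$ for small $t$. This contradicts (18). □

### 6.2. Convergence of the whole sequence

We can now state the convergence result. It applies in particular to $\mathcal U_\rho$, with $\rho\ge0$ in Item 1 and $\rho>0$ in Item 2.

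**Theorem 6.** *Assume that (P) is definable, that Assumption 1 holds, and that Algorithm 1 generates an infinite sequence whose cluster points satisfy (MF).*

1. *We have $\lambda_k-\hat\lambda=o(1/k)$.*
2. *Suppose also that the structure is polynomially bounded, and that the functions $\mathcal U(\cdot,x^k)$ are strongly convex on $C$ with a common modulus $\rho>0$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a KKT point $\hat x$. Moreover, there is $\eta\in(0,1)$ such that*
$$\lambda_k-\hat\lambda=O\big(k^{-1/(1-\eta)}\big),\qquad\|x^k-\hat x\|=O\big(k^{-\eta/(2-2\eta)}\big).$$

*Proof.* By upper semicontinuity of the $h_j^\circ$, the points satisfying (MF) form a relatively open subset of $X$. The set of cluster points is compact. So it is covered by the interiors of finitely many closed balls whose union meets $X$ in a set $K$ on which (MF) holds. This set is compact and definable, and contains $x^k$ for large $k$.

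Put $\gamma_k=\lambda_k-\hat\lambda$. By (13), $\gamma_k$ decreases strictly to $0$, and for large $k$,

$$\Delta(\gamma_k-\gamma_{k+1})\ge\theta_k\ge m(\gamma_k).\tag{20}$$

(1) By Proposition 2,

$$\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\ge\frac{\gamma_k-\gamma_{k+1}}{\gamma_k^2}\ge\frac{m(\gamma_k)}{\Delta\gamma_k^2}\longrightarrow+\infty .$$

Hence $k\gamma_k\to0$.

(2) The definable function $t^2/m(t)$ tends to $0$. By (D3), there is $\eta\in(0,1)$ such that $m(t)\ge t^{2-\eta}$ for small $t$. The convexity of $t\mapsto t^{\eta-1}$ and (20) give, for large $k$,

$$\gamma_{k+1}^{\eta-1}-\gamma_k^{\eta-1}\ge(1-\eta)\gamma_k^{\eta-2}(\gamma_k-\gamma_{k+1})\ge\frac{1-\eta}\Delta .$$

This proves the rate for the values.

Strong convexity and (A1) give $\frac\rho2\|x^{k+1}-x^k\|^2\le\theta_k$. Using both inequalities of (20), and then the concavity of $t\mapsto t^{\eta/2}$, we get for large $k$

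$$\sqrt{\tfrac\rho2}\,\|x^{k+1}-x^k\|\le\frac{\theta_k}{\sqrt{\theta_k}}\le\Delta\,\frac{\gamma_k-\gamma_{k+1}}{\gamma_k^{1-\eta/2}}\le\frac{2\Delta}\eta\big(\gamma_k^{\eta/2}-\gamma_{k+1}^{\eta/2}\big).$$

Summing, we see that the sequence has finite length and that its limit $\hat x$ satisfies $\|x^k-\hat x\|=O(\gamma_k^{\eta/2})$. By Theorem 5 and (MF), $\hat x$ is a KKT point. □

**Remark 2.** For $\mathcal U_\rho$ with $\rho>0$, no exponent larger than one is valid in Item 1 for all semialgebraic problems. Take $C=[0,1]$, $\lambda(x)=x^q$ with an integer $q\ge3$ and denominator $1$, and no other constraint. Then

$$\tfrac\rho2|x^{k+1}-x^k|^2\le\lambda_k-\lambda_{k+1}\le q(x^k)^{q-1}|x^{k+1}-x^k| .$$

Hence $\lambda_k-\lambda_{k+1}\le(2q^2/\rho)\lambda_k^{2-2/q}$. For small $x^0>0$, this gives $\lambda_k\ge ck^{-q/(q-2)}$ for $k\ge1$ and some $c>0$, while $\hat\lambda=0$.

**Remark 3.** Condition (MF) cannot be dropped from Item 1. Take $C=[0,1]$, $\lambda(x)=x$ with denominator $1$, the constraint $-x^2\le0$, and $x^0=1/2$. Formula (1) gives

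$$\mathcal U_0(y+d,y)=\max\{d,\,-y^2-2yd+d^2\}.$$

This function of $d$ is decreasing for $d\le-y^2$. Thus $x^{k+1}\ge x^k-(x^k)^2$, so $k\lambda_k$ does not tend to $0$, while again $\hat\lambda=0$.

## 7. Conclusion

### 7.1. Summary of main results

Formula (1) extends the descent lemma to all locally Lipschitz functions. It identifies the Clarke subdifferential as the smallest one that a continuous convex upper approximation can have, and the locally Lipschitz regular functions as exactly those for which such an approximation can be tangent. Theorem 4 gives the corresponding criterion for GFP over a compact convex set. For semialgebraic Lipschitz GFP, the method based on $\mathcal U_\rho$ with $\rho>0$ converges to a KKT point, at the rate $o(1/k)$ in the values, provided that its iterates are bounded and (MF) holds at their cluster points.

### 7.2. Comments on the subproblems

Our bounds count convex subproblems, not subgradient evaluations. Evaluating (1) requires the sets $\partial_r\varphi(y)$, and we make no claim that this is cheap for a general Lipschitz function. Theorems 5 and 6 apply to any computable approximation satisfying their hypotheses. Example 4 provides one for piecewise smooth data when the distances to the pieces are available. Finding others, for structured nonsmooth data with many pieces, is a natural next step.
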